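# Computing the Chromatic Index of Regular Multigraphs with Large Edge Multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The chromatic index of a multigraph is the smallest number of matchings that partition its edges. Computing it is NP-hard, even for cubic graphs. We show that, for regular multigraphs, this hardness depends on the presence of edges of small multiplicity. If a regular multigraph has $n$ nodes and any two adjacent nodes are joined by at least $n^{14}$ parallel edges, then its chromatic index can be computed *exactly*. The running time is polynomial in $n$ and the logarithm of the largest multiplicity. Nothing is assumed about the underlying simple graph or the sizes of the cuts. With threshold $(2n)^{14}$, the result extends to irregular multigraphs in which every degree is either the maximum or at least $(2n)^{14}$ below it.

## 1 Introduction

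An edge coloring of a loopless multigraph $G$ gives different colors to edges with a common endpoint. The least number of colors is the chromatic index $\chi'$. Two quantities bound it from below:

$$\Delta:=\max_{v\in V}\operatorname{degree}(v),\qquad \Gamma:=\max_{U\subseteq V,\ |U|\ge2}\frac{|E(U)|}{\lfloor |U|/2\rfloor}.$$

Their maximum is the fractional chromatic index $\widetilde\chi'$, which can be computed in polynomial time [4, 7]. The Goldberg–Seymour conjecture, proved by Chen, Jing and Zang [3], states that

$$\chi'\le\max(\Delta+1,\lceil\widetilde\chi'\rceil).\tag{1.1}$$

What remains is to decide whether $\Delta$ colors suffice. This is NP-hard already for cubic graphs [8].

Sanders and Steurer [13] study multigraphs whose multiplicities are written in binary. Their polynomial algorithm rests on the fact that $\widetilde\chi'$ colors suffice if $n=|V|$ parallel copies of each edge may stay uncolored. A polynomial supply of parallel edges thus leaves much room for recoloring. We ask whether this room makes the *exact* problem easy when every edge has polynomially many copies.

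For regular multigraphs the answer is yes, and $n^{14}$ copies are enough (Theorem 3.1). Our algorithm computes the number $\chi'$. We make no claim about the time needed to construct the coloring. Irregular multigraphs are covered only if no degree is slightly below $\Delta$ (Corollary 3.1).

Large multiplicities do not remove the gap between $\chi'$ and $\lceil\widetilde\chi'\rceil$. In a $\Delta$-coloring of a regular multigraph, every color crosses every odd cut. An odd cut with $\Delta+2$ edges therefore allows just one color to cross it three times, however large $\Delta$ is. A piece of the Petersen graph inside $G$ may need such a color to correct a parity, and several pieces may compete for it. We show that only one kind of piece, with eight nodes, is seriously affected by this competition. Its demand can be turned into an ordinary cut condition by changing multiplicities along an 8-cycle. Our algorithm alternates this operation with the contraction of cuts of size $\Delta$.

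Section 2 solves a limit version of the problem, in which multiplicities tend to infinity. Section 3 shows that the limit is reached at multiplicity $n^{14}$. Section 4 lists open questions.

**Related Work** Seymour [14] studied the role of the Petersen graph in coloring multigraphs. Lovász [11] showed that it is the only obstruction when matchings may be used a negative number of times. We use his theorem and a theorem of Campos and Lucchesi [1]. Silina [15] restates both and combines them to construct lattice bases. Our uncrossing arguments follow the theory of tight cut decompositions [11]. The eight node piece is the one in Isaacs's dot product [9].

Jing [10] gives an algorithm that attains the bound (1.1). Plantholt and Tipnis [12] determined $\chi'$ for at most ten nodes. The closest exact result is by Chen, Folz and Shan [2]. They compute $\chi'$ in polynomial time if $\Delta\ge\mu n/(5-c)$, where $\mu$ is the maximum multiplicity and $0<c<1$ is fixed. For regular multigraphs, this forces the underlying graph to be dense. We allow any underlying graph, including cubic ones.

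Section 3 uses the idea of Gomory's group relaxation [6]. General proximity bounds for integer programs [5] would give an exponential threshold there.

## 2 An Algorithm for Unbounded Multiplicities

We first outline the argument. Multiplicities are written as $z+Nf$, where $f$ is positive and $N$ is large. Only the odd cuts that are tight for $f$ then restrict the coloring.

Section 2.2 studies *frames*, which are contractions to the Petersen graph along such cuts. Section 2.3 shows that every fractionally colorable instance splits into matchings and cubic *blocks*, each of which belongs to a frame. Section 2.4 shows that a matching absorbs a block if it crosses one cut of the frame three times and the other nine once. It also shows that all frames with enough freedom can be given such matchings simultaneously. Section 2.5 treats the remaining frames and states the algorithm.

### 2.1 Notation

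Let $H=(V,E)$ be a connected loopless graph of even order, possibly with parallel edges. From now on *matching* means perfect matching. Edge sets are identified with their incidence vectors. We write $\delta(U)$ for the edges leaving $U$, and $M[U]$ for the edges of $M$ inside $U$.

A vector $x\in\mathbb R^E$ is *regular* if $x(\delta(v))$ has the same value $\deg x$ at all nodes. Its *slack* on an odd set $U$ is

$$t_U(x):=\tfrac12\bigl(x(\delta(U))-\deg x\bigr).$$

This is an integer if $x$ is integral, and $t_U=t_{V\setminus U}$. An odd set is *nontrivial* if it and its complement have at least three nodes. By Edmonds' theorem [4], the cone $C$ generated by the matchings consists of the regular $x\ge0$ whose slacks are all nonnegative.

A *background* is an integral $f\in C$ with all entries positive. Fix a background $f$. An odd set $U$ is *narrow* if $t_U(f)=0$. A *background matching* has slack zero on all narrow sets. These matchings generate the smallest face of $C$ containing $f$. So $f$ is a positive combination of all of them, and every edge lies in one.

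Let $L$ be the lattice generated by the background matchings, and let $\equiv$ denote congruence modulo $L$. A vector $z$ is *stably colorable* if it is congruent to a sum of matchings. Equivalently, $z$ becomes a sum of matchings after background matchings are added.

Let $K$ be the set of integral regular vectors with nonnegative slack on all narrow sets. Negative entries are allowed. The *support* of $y\in K$ is the family of narrow sets on which $y$ has positive slack. We call $y$ *light* if these slacks all equal 1. We call $y$ *minimal* if its support is minimal among nonempty supports. If $y$ is minimal, any vector of $K$ with support inside that of $y$ has proportional slacks on the narrow sets. Otherwise a difference of suitable multiples would have smaller support.

Let $U,W$ be narrow with $|U\cap W|$ odd. Submodularity of the cut function of $f$ shows that $U\cap W$ and $U\cup W$ are narrow, and that no edge joins $U\setminus W$ to $W\setminus U$. Hence, on all regular vectors,

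$$t_U+t_W=t_{U\cap W}+t_{U\cup W}.\tag{2.1}$$

Narrow sets induce connected subgraphs, since otherwise an odd component would have negative slack under $f$.

Let $D$ be narrow. If $t_D(x)=0$, contracting $D$ gives a regular vector $x/D$ on $H/D$. We use $f/D$ as the background of $H/D$. For each $e\in\delta(D)$, fix a background matching $N_e$ containing $e$. The *extension* of a regular vector $y$ on $H/D$ is

$$y^+:=y+\sum_{e\in\delta(D)}y_eN_e[D].$$

It is regular and has slack zero on the narrow subsets of $D$. By (2.1), $t_U(y^+)=t_{U\cup D}(y)$ whenever $U$ is narrow and $|U\cap D|$ is odd. Thus extension preserves matchings, background matchings, and membership in $K$ and $L$. Moreover,

$$x\equiv(x/D)^++(x/(V\setminus D))^+\qquad\text{if $x$ is integral and } t_D(x)=0,\tag{2.2}$$

because the two sides differ by $\sum_{e\in\delta(D)}x_eN_e$.

We use the following standard facts about the Petersen graph $P$.

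- It has six matchings. Every edge lies in two of them, and any two share one edge. So five are needed to cover all edges.
- They form a basis of the regular vectors. The coefficients of an integral vector are either all in $\mathbb Z$ or all in $\frac12+\mathbb Z$.
- Each matching is the cut between two complementary 5-cycles, or *pentagons*. Each matching has an even number of edges on every pentagon.
- Every nontrivial odd cut has at least five edges.

Finally, suppose that every edge of $H$ lies in a matching and that no nontrivial odd cut is met exactly once by all matchings. Suppose also that the underlying simple graph of $H$ is not $P$. Then the following hold.

**(L)** [11] Every integral vector in the linear span of the matchings is an integral combination of matchings.

**(CL)** [1] If $U$ is a nontrivial odd set and every edge lies in a matching with $t_U=0$, then some matching has $t_U=1$.

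### 2.2 Frames

**DEFINITION 2.1. (FRAME)** *A* frame $\Pi$ *is a partition of $V$ into narrow sets $B_v$, $v\in V(P)$, such that an edge joins $B_u$ and $B_v$ exactly if $uv\in E(P)$. The nodes of $P$ are its* ports. *The* projection *of a vector $x$ gives $uv$ the total weight between $B_u$ and $B_v$. We put $\tau_\Pi(x):=\sum_v t_{B_v}(x)$. The frame is* bad *for $z$ if all pentagons have odd weight in the projection of $z$.*

A matching with $\tau_\Pi=0$ projects to a matching of $P$. Such matchings, and hence all vectors of $L$, have even weight on every pentagon. Counting degrees shows that a pentagon $T$, with $B(T):=\bigcup_{v\in T}B_v$, has weight

$$2\deg x+\sum_{v\in T}t_{B_v}(x)-t_{B(T)}(x).\tag{2.3}$$

Let $vv'\in E(P)$. Suppose that $Y\subset B_v$, that $B_v\setminus Y$ is narrow, and that all neighbors of $Y$ lie in $B_v\cup B_{v'}$. A *move* transfers $Y$ to $B_{v'}$. Put $d=t_{B_v\setminus Y}(x)-t_{B_v}(x)$. The projection of $x$ changes only on $vv'$, by $2d$, and the slack at both ports changes by $d$. For $x=f$ we have $d=0$, so the result is again a frame.

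Moves are reversible. Frames connected by moves are *versions* of each other. Badness and the parity of $\tau_\Pi$ are the same for all versions.

The *trace* of a narrow set $U$ is $T:=\{v:|U\cap B_v|\text{ is odd}\}$. Let $U_v$ be the odd one of the sets $B_v\cap U$ and $B_v\setminus U$. We call $U$ *small* if $|T|=1$, *large* if $|T|=9$, and *pentagonal* if $T$ is a pentagon.

**LEMMA 2.1. (TRACES)** *Let $U$ be narrow with trace $T$.*

*a) The sets $B(T)$ and $U_v$ are narrow, and*
$$t_U=t_{B(T)}+\sum_v(t_{U_v}-t_{B_v}).\tag{2.4}$$

*b) $U$ is small, large or pentagonal. At most one of the six pentagon cuts of a frame is narrow.*

*c) Unless $v$ is alone on its side of the cut $\delta(T)$, the set $B_v\setminus U_v$ is empty or can be moved.*

*d) If $T=\{u\}$, transferring $U\setminus B_u$ to $B_u$ gives a version. If $v$ is neither equal nor adjacent to $u$, then $U$ has no node in $B_v$ and no edge to $B_v$. Narrow subsets of small sets are small.*

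*e) If $U$ is pentagonal, it is a union of five sets of some version.*

*Proof.* a) Apply (2.1) to each $B_v$ in turn, together with whichever of $U$ and $V\setminus U$ meets it oddly. Each step puts $B_v$ entirely on one side and contributes one summand.

b) The projections of the background matchings cover $E(P)$ and meet $\delta(T)$ once. So at least five matchings of $P$ meet this cut once. If $3\le|T|\le7$, the six matchings together meet it $2|\delta(T)|\ge10$ times. Then $\delta(T)$ is the sixth matching, the only one that is not the projection of a background matching.

c) By complementing, assume $v\in T$, and put $Y=B_v\setminus U$. Performing all steps of a) except the one for $v$ shows that $B(T)\setminus Y$ is narrow. Uncrossing this set with $B_v$ shows that $Y$ has no edge to $B(T)\setminus B_v$. By b), $v$ has at most one neighbor outside $T$. If it has one, $Y$ can be moved there. If it has none, $Y$ is empty, because the narrow set $(V\setminus B(T))\cup Y$ is connected.

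d), e) Perform the moves from c). They preserve the trace. For $T=\{u\}$ they affect only $u$ and its neighbors, and afterwards $U\subseteq B_u$. A narrow subset of $U$ therefore has a trace of size at most four, so it is small. ∎

For each $uv\in E(P)$, choose a background matching with an edge between $B_u$ and $B_v$. Its part inside $B_u\cup B_v$ is the *piece* of $uv$. The sum of the fifteen pieces is a *block* $\beta_\Pi$. It has degree 3 and projects to the all-one vector. The five pieces over a matching of $P$ form a matching of $H$, its *lift*. Thus $2\beta_\Pi$ is the sum of six lifts. Extensions of blocks are blocks.

**LEMMA 2.2. (BLOCKS)** *A block has slack 1 on the pentagonal sets of its frame and slack 0 on all other narrow sets. Modulo $L$, it depends neither on the chosen pieces nor on the version.*

*Proof.* On the edges meeting $B_v$, the block agrees with a sum of three background matchings. So it has slack zero on narrow subsets of $B_v$, and (2.4) gives the first claim.

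Suppose that background matchings $N,N'$ have no edge leaving a set $Z$. Exchanging their parts inside $Z$ preserves their sum and hence gives background matchings. Thus $N[Z]-N'[Z]\in L$. With $Z=B_u\cup B_v$, this proves independence of the pieces.

For a move of $Y$ from $B_v$ to $B_{v'}$, keep the fifteen chosen matchings. Two pieces lose a part $N[Y]$ and two gain one, and none of these four matchings has an edge leaving $Y$. Now take $Z=Y$. ∎

A port $u$ is *full* if every narrow set with trace $\{u\}$ lies in $B_u$. Repeated use of Lemma 2.1d makes any port full. Two nonadjacent ports can be made full simultaneously, since enlarging one takes nothing from the other.

**LEMMA 2.3.** *If $u$ is a full port of $\Pi$, then $B_u$ is not pentagonal for any frame.*

*Proof.* Otherwise Lemma 2.1e partitions $V\setminus B_u$ into five narrow sets, each with an edge to $B_u$. Their traces in $\Pi$ avoid $u$ and have symmetric difference $V(P)\setminus\{u\}$. None of the five sets is large, since its complement would contradict fullness. The pentagonal ones all have the same trace.

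A symmetric difference of size nine is then possible only with one pentagonal set and four small sets. The traces of the small sets are the other four ports on the complementary pentagon, which contains $u$. One of these ports is not adjacent to $u$, contradicting Lemma 2.1d. ∎

### 2.3 Splitting into Matchings and Blocks

An *atom* is a matching that is light and minimal.

**PROPOSITION 2.1. (DECOMPOSITION)** *Every $z\in K$ is congruent to a sum of atoms and blocks, where each block is minimal or has empty support.*

*Proof.* First let $z$ have empty support. We show by induction on $|V|$ that it is congruent to a sum of blocks with empty support. If there is a nontrivial narrow set, use (2.2). Otherwise all matchings are background matchings, and $z$ lies in their span because $z+Nf\in C$ for large $N$. Either (L) gives $z\in L$, or the underlying graph is $P$. In the latter case parallel edges are congruent, so $z$ is congruent to $0$ or to a block of the frame of singletons.

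Next we prove a claim. *Let $g$ be a background whose narrow sets are all narrow for $f$. Let $U$ be narrow for $f$ but not for $g$. Then some matching or block $y$ has $t_U(y)=1$ and slack zero on all narrow sets of $g$.* Blocks and extensions here refer to $f$.

We again use induction on $|V|$. If $g$ has no nontrivial narrow set, then (CL) gives $y$ unless the underlying graph is $P$. In that case $U$ is a pentagon, and we take a block. Otherwise let $D$ be a nontrivial narrow set of $g$. We may assume that $|U\cap D|$ is odd, so that
$$0<t_U(g)=t_{U\cap D}(g)+t_{U\cup D}(g).$$
By complementing both sets if necessary, assume that the last term is positive. Apply the induction hypothesis to $U\cup D$ in $H/D$ and extend the result. This proves the claim.

Now let $z$ have nonempty support. Choose a minimal $x$ with support inside that of $z$, and put $g=x+Nf$ with $N$ large. For each $U$ in the support of $x$, the claim gives a vector $y_U$ with $t_U(y_U)=1$ and slacks proportional to those of $x$. The integers $t_W(y_U)$ and $t_U(y_W)$ are reciprocal, so both are 1. Hence $y_U$ is light and minimal, and $z-y_U\in K$. Induction on the total slack over all narrow sets finishes the proof. ∎

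**DEFINITION 2.2. (SPLITTING)** *A* splitting *of $z$ is a representation $z=\sum_i y_i$ with all $y_i\in K$. It* serves *a frame $\Pi$ if some $\tau_\Pi(y_i)$ is odd. It is* fine *if each part lies in $L$ or is an atom or block as in Proposition 2.1.*

Every splitting has a fine refinement. Refining keeps served frames served.

### 2.4 Serving Frames

A *probe* at port $u$ is a light vector $p$ with $t_{B_u}(p)=1$ whose support consists of sets with trace $\{u\}$ and their complements. A port is *live* if it has a probe.

We obtain probes by discarding slack. For every integral regular $y$ and port $u$, there is an integral regular $\xi$, the *restriction* of $y$ to $u$, with the following slacks:

- the slack of $y$ on the narrow subsets of $B_u$;
- zero on the narrow subsets of the other $B_v$;
- zero on the narrow pentagon cut, if there is one.

To construct it, keep $y$ on the edges meeting $B_u$. Choose integer weights on $P-u$ that bring the weight leaving each other $B_v$ to $\deg y$. This is possible because the missing amounts have even sum and $P-u$ is connected and not bipartite. Put each weight on one corresponding edge of $H$, and extend into the nine sets. Finally subtract a suitable multiple of $\beta_\Pi$.

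**LEMMA 2.4. (PROBE)** *Let $y\in K$, and let $\Pi$ minimize $\tau_\Pi(y)$ among its versions. If $t_{B_u}(y)>0$, there is a probe at $u$ with support inside that of $y$.*

*Proof.* Let $\xi$ be the restriction of $y$ to $u$. Let $U$ be small or pentagonal, and put $d_v=t_{U_v}(y)-t_{B_v}(y)$. By Lemma 2.1c and the choice of $\Pi$, we have $d_v\ge0$ unless the trace is $\{v\}$. By (2.4), $t_U(\xi)$ equals $t_{U_u}(y)$ if the trace is $\{u\}$, and equals $d_u$ otherwise. In both cases (2.4) gives $0\le t_U(\xi)\le t_U(y)$.

Thus $\xi\in K$, and some part $p$ of a fine splitting of $\xi$ has $t_{B_u}(p)=1$. If $U$ is small or pentagonal and its trace is not $\{u\}$, then (2.4) gives $t_U(p)=t_{U_u}(p)-1\le0$. So $p$ is a probe. ∎

By parity, the assumption on $\Pi$ holds whenever $\tau_\Pi(y)=1$.

**LEMMA 2.5.** *Let $\Pi$ be a frame.*

*a) If $p$ is a probe at $u$, every version has a probe at $u$ with support inside that of $p$.*

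*b) An atom with odd $\tau_\Pi$ is a probe for every version. An atom with even $\tau_\Pi$ has even weight on all pentagons.*

*c) Some version is* clean, *meaning that all blocks of all frames have slack zero on its ten sets.*

*d) If $\Pi'$ is not a version of $\Pi$, up to renaming ports, then $\beta_{\Pi'}$ has even weight on all pentagons of $\Pi$.*

*Proof.* a) A move changes the slack of $p$ at two ports by the same amount $d$. If one of them is $u$, lightness gives $d=0$. Otherwise $d=0$ by the definition of a probe. Apply Lemma 2.4 to the new frame and iterate.

b) Take a version that minimizes $\tau$ for the atom. If the minimum is zero, the atom projects to a matching. Otherwise Lemma 2.4 and a) give probes for all versions. By minimality, these have the same slacks on narrow sets as the atom.

c) Let $y$ be the sum of one block from each frame, and take a version that minimizes $\tau(y)$. Suppose that $t_{B_u}(y)>0$. By Lemma 2.4 and a), this also holds in a version where $u$ is full. That contradicts Lemmas 2.2 and 2.3.

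d) Take $\Pi$ clean, so that each $B_v$ is small or large for $\Pi'$. Suppose some $B_v$ is large. Then $V\setminus B_v$ lies in one set of a version of $\Pi'$. On the edges meeting that set, the block agrees with a sum of three background matchings, and the claim follows.

Otherwise all ten $B_v$ are small. Their traces have symmetric difference $V(P)$, so they are distinct. Applying Lemma 2.1d to each $B_v$ in turn transforms $\Pi'$ into $\Pi$. ∎

**PROPOSITION 2.2. (ABSORPTION)** *If a splitting of $z$ serves all frames that are bad for $z$, then $z$ is stably colorable.*

*Proof.* Take the splitting fine. By Lemma 2.5c, only its atoms can have odd $\tau$. By Lemma 2.2, two blocks of versions of the same frame are together congruent to twice a block. This is a sum of matchings and has even weight on all pentagons of all frames. Set such pairs aside, and represent the remaining blocks by clean frames.

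Let $\beta_\Pi$ be a remaining block. Some atom has odd $\tau_\Pi$. Otherwise, by Lemma 2.5b and d, $\Pi$ would be bad but not served. Assign $\beta_\Pi$ to such an atom.

We add to each atom its assigned blocks one at a time, and show that the sum remains a sum of matchings. Before $\beta_\Pi$ is added, the sum has $\tau_\Pi=1$, because the atom is a probe and $\Pi$ is clean. So one of its matchings $M$ has three edges leaving some $B_u$ and one edge leaving every other $B_v$. The three edges go to the three neighbors of $u$.

The other six ports form a hexagon. On it, $M$ projects to one of the two hexagon matchings, say $h$. Let $h'$ be the other one. Exchange the three parts of $M$ over $h$ with the three pieces of $\beta_\Pi$ over $h'$. Then $M$ remains a matching, and the rest projects to $\mathbf 1+h-h'$. This is the sum of the three matchings of $P$ that contain two edges of $h$. So the remaining fifteen pieces form three matchings of $H$. ∎

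A frame is *flexible* if it has two nonadjacent live ports. By Lemma 2.5a this does not depend on the version. The next proposition shows that one unit of slack is enough for all flexible frames together.

**PROPOSITION 2.3. (SELECTION)** *There are $y_1,\dots,y_k\in K$ such that $\sum_i t_U(y_i)\le1$ for every narrow $U$, and every flexible frame has odd $\tau$ on some $y_i$.*

*Proof.* We use induction on $|V|$, and may assume that a flexible frame exists. Among all flexible frames and their full live ports, choose $\Pi$ and $u$ with $D:=B_u$ as small as possible. Let $p$ be a probe at $u$. Every cut in its support has a side inside $D$, and $|D|\ge3$.

Consider any flexible frame, in a version $\Pi'$ with two nonadjacent full live ports $u_1,u_2$. We claim that $D$ is small for $\Pi'$. It is not pentagonal by Lemma 2.3. Suppose it is large, and let $\{q\}$ be the trace of its complement.

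- If $q=u_1$, fullness gives $V\setminus D\subseteq B'_{u_1}$, so $B'_{u_2}\subseteq D$. The case $q=u_2$ is symmetric.
- Otherwise both $B'_{u_1}$ and $B'_{u_2}$ meet $D$ oddly. Neither is pentagonal for $\Pi$. They are disjoint, so by Lemma 2.1d they are not both large. Hence one has trace $\{u\}$ and lies in $D$.

The inclusion is proper because $D$ is large for $\Pi'$. This contradicts the choice of $D$ and proves the claim.

So we can pass to a version $\Pi'$ with $D\subseteq B'_q$ for some port $q$. If equality holds, then $\tau_{\Pi'}(p)=1$. Otherwise we show that $\Pi'$ remains flexible in $H/D$.

Let $p'$ be a probe for $\Pi'$ at $u_i$, and let $\xi$ be its restriction to the port $u$ of $\Pi$. Consider a narrow proper subset $U$ of $V\setminus D$. By fullness it is not large for $\Pi$, so (2.4) gives $t_U(\xi)=0$. Thus $p'-\xi$ has slack zero on $D$, and the slack of $p'$ on all other narrow cuts of $H/D$. By Lemma 2.4, $u_i$ is live in $H/D$.

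Now apply the induction hypothesis to $H/D$ and extend the resulting vectors. They have slack zero on the narrow subsets of $D$, so $p$ can be added to the list. ∎

### 2.5 Algorithm

In this section $H$ is simple. After a contraction we merge parallel edges and add their weights. This changes no slack or projection, and splittings can be carried back by distributing the weights.

A frame is *needy* for $z$ if it is bad and there is an edge $uv\in E(P)$ such that $t_{B_u}(z)=t_{B_v}(z)$ and the other eight sets are singletons. These eight nodes, with their port names, form its *pole* $X$. They induce a cycle $a,1,b,2,a',3,b',4$ with chords $13$ and $24$. The nodes $a,a'$ are joined to $B_u$, and $b,b'$ are joined to $B_v$.

The difference $t_{B_u}-t_{B_v}$ is half the weight leaving $X$ at $a,a'$ minus half the weight leaving it at $b,b'$. So the function $\tau_\Pi\bmod2$ depends only on the pole. We call it the *parity function* of the pole.

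Put
$$J=\{a1,b2,a'3,b'4\},\qquad J'=\{1b,2a',3b',4a\},\qquad c=J-J'.$$
The two matchings of $P$ through $uv$ are $J+uv$ and $J'+uv$, and $c$ is the difference of their lifts. If one of them is the narrow pentagon cut, choose the names so that it is $J'+uv$. One side of the cut $J'+uv$ is $S:=B_u\cup\{a,1,3,a'\}$. Define

$$\lambda(x):=t_S(x)-\tfrac12\bigl(t_{B_u}(x)+t_{B_v}(x)\bigr)=\tfrac12x(J')-\tfrac14x(\delta(X)).$$

Then $\lambda(c)=-2$. For a needy frame, $\lambda(z)$ is odd by (2.3).

**LEMMA 2.6. (CYCLE MOVE)** *If $x$ is a sum of matchings with $t_{B_u}(x)=t_{B_v}(x)$ and $\lambda(x)>0$, then $x+c$ is a sum of matchings.*

*Proof.* A matching covers $1,2,3,4$ by edges inside $X$. This leaves eleven possibilities.

| Edges inside $X$ | Nodes matched outside | $\lambda$ |
|---|---|---|
| $J$ | none | $0$ |
| $J'$ | none | $2$ |
| four sets with one chord | one of $a,a'$ and one of $b,b'$ | $0$ |
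| $\{13,24\}$ | $a,a',b,b'$ | $-1$ |
| $I=\{13,2b,4b'\}$ | $a,a'$ | $-1/2$ |
| $I'=\{24,1b,3b'\}$ | $a,a'$ | $1/2$ |
| $O=\{24,1a,3a'\}$ | $b,b'$ | $-1/2$ |
| $O'=\{13,2a',4a\}$ | $b,b'$ | $1/2$ |

If $J'$ occurs in the sum, replace it by $J$. Otherwise, note that $I,I'$ together occur as often as $O,O'$, because the two slacks are equal. So $\lambda(x)>0$ forces both $I'$ and $O'$ to occur. Replace them by $I$ and $O$. In both cases the sum increases by $c$. ∎

*Example.* The table also shows how poles compete. Join triangles $u_1u_2u_3$ and $v_1v_2v_3$ by the edge $u_3v_3$ and by two poles, each attached through $au_1,a'u_2,bv_1,b'v_2$. Let $f$ be the sum of the matchings that leave each triangle by one edge. Each pole has a frame in which $B_u$ consists of the first triangle and the other pole.

Let $M$ be a matching that uses all four edges leaving the first pole, and let $\beta$ be a block of the second frame. Then $w=M+\beta+Nf$ lies in $C$. At both poles the two slacks are equal and $\lambda(w)$ is odd. If $w$ were a sum of matchings, each pole would need its own matching through $au_1$ and $a'u_2$. Both would have slack 1 on the first triangle, but $w$ has only slack 1 there. So $w$ is not a sum of matchings for any $N$.

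The operation `twist` takes a needy frame $\Pi$ and changes $f$ and $z$ as follows.

1. If $\Pi$ has a narrow pentagon cut that does not contain $uv$, replace $f$ by $f+\beta_\Pi$.
2. If $S$ is not narrow, replace $f$ by $2f+\lambda(f)c$, and $z$ by $z+\frac{\lambda(z)+1}2c$.
3. If $S$ was already narrow and $\lambda(z)>0$, make only the replacement of $z$.

**LEMMA 2.7. (TWIST)** *Let $z\in K$, and let $f',z'$ be the result of* `twist`.

*a) $f'$ is a background. Every clean frame for $f$ is a frame for $f'$, and it is bad for $z'$ exactly if it is bad for $z$.*

*b) If $z$ is stably colorable for $f$, then $z'$ is stably colorable for $f'$.*

*c) Every splitting of $z'$ for $f'$ yields a splitting of $z$ for $f$ that serves $\Pi$. It also serves each clean frame of $f$ that the given splitting serves.*

*Proof.* a) Step 1 gives a background for which $\Pi$ has no narrow pentagon cut. So whenever Step 2 is executed, all six matchings of $P$ are projections of background matchings. Write the current $f$ as a positive combination of all background matchings. Those containing $J'$ have total coefficient $\lambda(f)/2$. Replacing $J'$ by $J$ in them therefore gives $f'/2$. Five projections remain, so all entries are still positive.

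The six lifts of $\Pi$ have $\tau=0$ on any clean frame. Hence $\beta_\Pi$ and $c$ have slack zero on its sets, and $c$ has even weight on its pentagons. This proves a). Also, $\Pi$ remains a frame, $S$ is narrow for $f'$, and $\lambda(z')<0$.

b) Step 1 only enlarges $L$. Let $z+g$ be a sum of matchings, where $g$ is a sum of background matchings. In Step 3 we have $\lambda(g)=0$, and repeated use of Lemma 2.6 shows that $z'+g$ is a sum of matchings.

In Step 2, first enlarge $g$ so that $\lambda(z+g)>0$. Replace $J'$ by $J$ in the matchings of $g$ to obtain $g'$. By the proof of a), $g'$ is a sum of background matchings of $f'$. The vector $z'+g'$ arises from $z+g$ by adding $c$ until the odd number $\lambda$ reaches $-1$. So Lemma 2.6 applies again.

c) Make the splitting of $z'$ fine, and suppose that it does not serve $\Pi$. Each part is light, so it has $t_{B_u}=t_{B_v}$. Some part $y$ has $\lambda(y)<0$, which means that $t_{B_u}(y)=t_{B_v}(y)=1$ and $t_S(y)=0$. By (2.2), the support of $(y/S)^+$ lies inside that of $y$. It contains $B_v$ but not $B_u$, contradicting the minimality of $y$. So $\Pi$ is served.

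We now undo the steps. For Step 3, add the nonnegative multiple $z-z'$ of $-c$ as a new part. It lies in $K$, because the lift of $J+uv$ has empty support by (2.4).

Before Step 2 there are no pentagonal sets, so $c$ has slack zero on all narrow sets. These sets therefore stay narrow for $f'$, and again it suffices to add the part $z-z'$.

For Step 1, let $S_0$ be the side of the narrow pentagon cut that consists of five singletons. The sets that are narrow for $f$ but not for $f+\beta_\Pi$ are the pentagonal ones. Let $U$ have the same trace as $S_0$, and let $y$ be a part. In (2.4), only $u$ and $v$ contribute to the sum. By Lemma 2.1c, each contribution is zero or is the slack change of a singleton under a move. So it is the slack of a small set, which is nonnegative. Thus $t_U(y)\ge t_{S_0}(y)$.

Replace each part $y$ by $y-t_{S_0}(y)\beta_\Pi$, and add the part $t_{S_0}(z)\beta_\Pi$. All these vectors lie in $K$ for $f$. The values of $\tau$ on $\Pi$ and on clean frames are unchanged. ∎

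The procedure `test`$(H,f,z)$ repeatedly applies the first applicable rule of the following list.

1. If $z\notin K$, reject.
2. If a nontrivial narrow set $D$ has $t_D(z)=0$, call `test` on the contractions of $D$ and of $V\setminus D$. Accept if both calls accept, and reject otherwise.
3. If there is a needy frame whose pole has not yet been twisted in this call, `twist` it.
4. Accept.

**THEOREM 2.1.** *For a background $f$ and an integral regular $z$, the procedure* `test` *accepts exactly if $z$ is stably colorable. Its running time is polynomial in the binary size of the input.*

*Proof.* Suppose that $z$ is stably colorable. Then $z\in K$. Rule 3 preserves stable colorability by Lemma 2.7b. So does Rule 2, since all matchings in a representation of $z$ have slack zero on $D$. Hence the procedure accepts.

Conversely, consider an accepting call. At any moment, call a frame *exempt* if $\tau_\Pi\bmod2$ is the parity function of a pole twisted earlier in this call. We show, going backwards through the computation, that the current $z$ has a splitting that serves every bad frame that is not exempt. No frame is exempt at the start of a call, so Proposition 2.2 then applies.

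*Rule 4.* Every nontrivial narrow set has slack at least 1. So the vectors of Proposition 2.3, together with their difference from $z$, form a splitting. Make it fine. Take a bad frame in a version that minimizes $\tau(z)$. By Lemma 2.4, every port whose set is not a singleton is live. If two such ports are nonadjacent, the frame is flexible and hence served.

Otherwise these ports lie in one edge $uv$, since $P$ has no triangle. If $t_{B_u}(z)\ne t_{B_v}(z)$, some light part has $\tau=1$. If the two slacks are equal, the frame is needy. As Rule 3 does not apply, it is exempt.

*Rule 3.* Take a clean version of a bad frame that is not exempt. By Lemma 2.7a it remains a bad frame after the twist. There it is either served or has the parity function of the pole just twisted. Lemma 2.7c covers both cases.

*Rule 2.* Extend the splittings of the two contractions. By (2.2), adding one part from $L$ gives a splitting of $z$. Consider a bad frame. If $D$ is small or large for it, some version is a bad frame of one of the contractions, so it is served.

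If $D$ is pentagonal, take a version with $D=B(T)$. By (2.3), $\sum_{v\in T}t_{B_v}(z)$ is odd. So this sum is odd for some part that comes from $H/(V\setminus D)$. The extension of that part has slack zero at the other five ports, so the frame is served.

It remains to bound the time. Rule 2 replaces order $n$ by orders $n_1,n_2\ge4$ with $n_1+n_2=n+2$. So there are at most $n$ calls, each with at most $n^8$ twists. Each operation increases the bit lengths by $O(\log n)$.

A minimum odd cut with prescribed nodes on either side can be found in polynomial time [7, Section 10.4]. For Rules 1 and 2, use the weights $z+Nf$ with $N>2\|z\|_1$. For Rule 2, try all ways of prescribing two nodes on each side.

For Rule 3, try all 8-tuples as poles. Search for a narrow $B_u$ that contains the outside neighbors of $a,a'$ and avoids the pole and the outside neighbors of $b,b'$. Let $B_v$ consist of the remaining nodes. Whether this gives a needy frame does not depend on which $B_u$ is found. Finally, blocks are obtained by writing $f$ as a nonnegative combination of at most $|E|$ matchings, which takes polynomial time [7, Section 6.5]. ∎

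## 3 A Polynomial Threshold

Stable colorability allows us to add any number of background matchings. We now show that they can be removed again if the multiplicities are large.

Let $H$ be simple, with $n$ nodes and $m<n^2/2$ edges. A *constraint* is one of the linear forms $x_e$ or $t_U$ that define $C$. On a matching, its value is an integer between $0$ and $n/2$. For a face $F$ of $C$, let $L(F)$ be the lattice generated by the matchings in $F$.

**LEMMA 3.1.** *If $x$ is an integral vector in the span of $F$, then $2x\in L(F)$.*

*Proof.* This is Lovász's theorem [11] transferred to faces. Assume $F\ne\{0\}$. Take an integral $f$ in the relative interior of $F$, and delete the edges where $f$ is zero. On each component, Proposition 2.1 makes $x$ congruent to a sum of blocks with empty support. So there $2x$ is an integral combination of background matchings, with coefficient sum $2\deg x$.

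Any union of background matchings of the components lies in $F$, since $f$ is a positive combination of all such unions. Complete the matchings of each component by fixed matchings of the others, and add up these combinations. The result differs from $2x$ by an integral multiple of the union of the fixed matchings. ∎

**LEMMA 3.2.** *Let $F'=F\cap\{\sigma=0\}$ be a facet of $F$, where $\sigma$ is a constraint. Let $p$ be a matching of $F$ that maximizes $\sigma$. Every $z\in L(F)$ can be written as $y+kp+z'$, where $k\in\mathbb Z$, $z'\in L(F')$, and $y$ is a sum of fewer than $nm/2$ matchings of $F$.*

*Proof.* Put $s=\sigma(p)$. For a matching $M$ of $F$, Lemma 3.1 gives $2(sM-\sigma(M)p)\in L(F')$. So the group $L(F)/(L(F')+\mathbb Zp)$ is finite, and the class of $z$ contains a sum of matchings of $F$. Take a shortest one.

Suppose it has at least $sm$ terms. Then $m+1$ of its prefix sums have the same value of $\sigma$ modulo $s$. They delimit $m$ nonempty segments. After subtracting multiples of $p$, the segment sums are integral vectors in the span of $F'$. By Lemma 3.1, such vectors modulo $L(F')$ form a vector space over $\mathbb F_2$ of dimension less than $m$. So some nonempty set of segments can be deleted, a contradiction. ∎

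**LEMMA 3.3. (RESERVE)** *For every face $F$ there is a sum $R$ of at most $n^8/8$ matchings of $F$ such that $z+R$ is a sum of matchings for all $z\in F\cap L(F)$.*

*Proof.* Take faces $\{0\}=F_0\subset F_1\subset\dots\subset F_d=F$, each a facet of the next. Let $p_j\in F_j$ be as in Lemma 3.2, and put
$$q_j=p_1+\dots+p_j,\qquad R_j=n^4(q_1+\dots+q_j).$$
The matchings $p_1,\dots,p_j$ span $F_j$. So every constraint that does not vanish on $F_j$ is at least 1 on $q_j$. We show by induction that $R_j$ works for $F_j$. The case $j=0$ is trivial.

By Carathéodory's theorem, $z$ is a nonnegative combination of at most $m$ matchings of $F_j$. Splitting off the integer parts, we may assume that the coefficients are below 1. Write $z=y+kp_j+z'$ as in Lemma 3.2. Evaluating $\sigma$ gives $-nm/2\le k\le m$.

Hence every constraint has value at least $-\frac n2(\frac{nm}2+m)\ge-n^4$ on $z'$. Therefore $z'+n^4q_{j-1}\in F_{j-1}\cap L(F_{j-1})$. By the induction hypothesis,
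$$z+R_j=y+(k+n^4)p_j+(z'+n^4q_{j-1}+R_{j-1})$$
is a sum of matchings. Finally, $R_d$ has at most $n^4m(m+1)/2\le n^8/8$ terms. ∎

**PROPOSITION 3.1.** *Let $w$ be a sum of matchings and $M$ a matching. Suppose that $\sigma(w)\ge n^{12}$ for every constraint with $\sigma(M)>0$. Then $w-M$ is a sum of matchings.*

*Proof.* Start with a list of matchings that sum to $w$. While some constraint is positive on at least one but fewer than $n^9$ of them, set those matchings aside. Each round lowers the dimension spanned by the list. So fewer than $mn^9$ matchings are set aside, and together they contribute less than $n^{12}$ to any constraint.

Let $w_1$ be the sum of the rest, and let $F$ be the smallest face containing it. A constraint that vanishes on $w_1$ is below $n^{12}$ on $w$, so it vanishes on $M$. Thus $M\in F$. Every other constraint is at least $n^9$ on $w_1$ and at most $n^9$ on $M+R$. Hence $w_1-M-R\in F\cap L(F)$, and Lemma 3.3 shows that $w_1-M$ is a sum of matchings. ∎

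**THEOREM 3.1. (EXACT ALGORITHM)** *Let $G$ be a regular multigraph with $n$ nodes and maximum multiplicity $\mu$, in which any two adjacent nodes are joined by at least $n^{14}$ edges. Then $\chi'(G)$ can be computed in time $\mathrm{poly}(n,\log\mu)$.*

*Proof.* By (1.1), it suffices to decide whether $\chi'=\Delta$. We treat the components separately and may assume even order. Let $H$ be the underlying simple graph and $w$ the vector of multiplicities. Then $\chi'=\Delta$ exactly if $w$ is a sum of matchings. If $w\notin C$, it is not.

Otherwise, write $w$ as a nonnegative combination of at most $m$ matchings [7]. Let $f$ be the sum of those whose coefficient is at least $n^{12}$. Every edge has multiplicity above $mn^{12}$, so it lies in one of them. Thus $f$ is a background.

A constraint that is positive on a background matching is positive on $f$, and hence at least $n^{12}$ on $w$. Suppose that $w+N_1+\dots+N_k$ is a sum of matchings, where the $N_i$ are background matchings. Then Proposition 3.1 removes the $N_i$ one at a time. So $w$ is a sum of matchings exactly if it is stably colorable, which Theorem 2.1 decides. ∎

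**COROLLARY 3.1.** *The same time bound holds for any multigraph in which every nonzero multiplicity and every nonzero difference $\Delta-\operatorname{degree}(v)$ is at least $(2n)^{14}$.*

*Proof.* Take two copies of $G$, and join the two copies of each node $v$ by $\Delta-\operatorname{degree}(v)$ edges. The result satisfies the assumptions of Theorem 3.1. It contains $G$, and a $\Delta$-coloring of $G$ extends to it by giving the new edges the colors missing at $v$. So it is $\Delta$-colorable exactly if $G$ is. Now use (1.1). ∎

## 4 Conclusion

For regular multigraphs whose multiplicities are all at least $n^{14}$, contracting tight cuts and twisting Petersen poles detects every obstruction to a $\Delta$-coloring.

The main open case is that of nodes whose degree is slightly below $\Delta$. In the construction of Corollary 3.1 they produce edges of small multiplicity, and then (2.1) can fail. We do not know whether the problem remains polynomial in that case.

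We have not tried to optimize the exponent 14, which comes entirely from Section 3. It would be interesting to know whether a constant minimum multiplicity suffices, and whether the proof can be turned into a polynomial construction of an optimal coloring.

## References

[1] C. N. Campos and C. L. Lucchesi. On the relation between the Petersen graph and the characteristic of separating cuts of matching covered graphs. Technical Report IC-00-22, University of Campinas, 2000.

[2] G. Chen, F. Folz, and S. Shan. Sharp bounds for the Overfull Conjecture in graphs and multigraphs. arXiv:2611.32763, 2026.

[3] G. Chen, G. Jing, and W. Zang. Proof of the Goldberg–Seymour conjecture on edge-colorings of multigraphs. arXiv:1901.10316.

[4] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards B*, 69:125–130, 1965.

[5] F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1), 2020.

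[6] R. E. Gomory. On the relation between integer and noninteger solutions to linear programs. *Proc. Nat. Acad. Sci. USA*, 53:260–265, 1965.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] I. Holyer. The NP-completeness of edge-coloring. *SIAM Journal on Computing*, 10(4):718–720, 1981.

[9] R. Isaacs. Infinite families of nontrivial trivalent graphs which are not Tait colorable. *American Mathematical Monthly*, 82:221–239, 1975.

[10] G. Jing. On edge coloring of multigraphs. arXiv:2308.15588.

[11] L. Lovász. Matching structure and the matching lattice. *Journal of Combinatorial Theory B*, 43:187–222, 1987.

[12] M. Plantholt and S. Tipnis. The chromatic index of multigraphs of order at most 10. *Discrete Mathematics*, 177:185–193, 1997.

[13] P. Sanders and D. Steurer. An asymptotic approximation scheme for multigraph edge coloring. In *SODA*, 2005.

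[14] P. D. Seymour. On multi-colourings of cubic graphs, and conjectures of Fulkerson and Tutte. *Proc. London Math. Soc.* (3), 38:423–460, 1979.

[15] O. Silina. A polyhedral perspective on the perfect matching lattice. arXiv:2511.03863, 2025.
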